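\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Qm}{Q^{\mathrm{m}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{Tight Lifted Interval Observers for Continuous-Time Linear Systems\\ with Real Spectrum Have Cubic Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Pati and Yong showed that every detectable linear system has a stable time-invariant interval observer in lifted coordinates $z=Px\in\R^m$, and that $m=n$ suffices when the $n$ closed-loop eigenvalues are real. This paper determines how large $m$ must be if such an observer is also to be accurate. We consider stable continuous-time error dynamics with real eigenvalues and any number of bounded disturbances, and ask that all $n$ steady-state intervals be at most $1+\varepsilon$ times wider than the exact ones. For large $n$ and $1/n\le\varepsilon\le1$, the worst-case order is $\Theta(n^3/\varepsilon)$. It remains $\Theta(n^3)$ for every larger fixed factor. With $n^2+n$ states, the number with which a time-varying observer computes the exact widths, a lifted observer must lose a factor $\Omega(n^{1/5})$ on some system. The lower bound needs only one repeated real eigenvalue and extends to discrete time. The matching design is explicit, and its order bound does not depend on the spread of the eigenvalues.
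\end{abstract}

\section{Introduction}

An interval observer returns guaranteed bounds on the state of an uncertain system. Stability keeps these bounds finite, but their usefulness depends on how close they are to the true worst case. We study the number of observer states that this accuracy costs.

\smallskip\noindent\emph{Literature Review.}
Classical designs seek constant or time-varying coordinates in which the error dynamics are cooperative \cite{raissi,mazenc}. The exact interval hull of the error can be obtained by propagating the transition matrix \cite{bako}, which takes $n^2+n$ states. Zhu, Pati and Yong \cite{zpy} replace time variation by a constant, possibly non-square, transformation taken from the theory of polyhedral Lyapunov functions \cite{polanski}. They prove that a stable observer of this kind always exists and that real eigenvalues require no additional states. They also note that its order is often below $n^2+n$. Accuracy is assessed there by simulation.

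Known obstructions to small orders come mainly from oscillatory eigenvalues. They include the Dmitriev--Dynkin bound \cite{dd}, its counterparts for piecewise linear Lyapunov functions \cite{bobyleva}, and the recent bound for several eigenvalues of Baumann and Linnhoff-Popien \cite{baumann}. None of these restricts a real spectrum.

The closest results for real spectra concern phase-type distributions. Aldous and Shepp \cite{aldous} proved that the absorption time of an $m$-state Markov chain has relative standard deviation at least $m^{-1/2}$. Battagliola and Peralta \cite{peralta} give nonnegative impulse responses with $n$ real poles for which this quantity is of order $1/n$. Together these results give a quadratic lower bound for the exact positive realization of one transfer function. In the other direction, chains of Euler steps and invariant polytopes are established tools for constructing positive realizations \cite{maier,ocinneide}. We know of no earlier superquadratic lower bound for our problem, and of no upper bound that is uniform over real spectra.

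\smallskip\noindent\emph{Contributions.}
For every large $n$ we exhibit a system with the single eigenvalue $-1/2$ that has the following property. If an observer of the class in \cite{zpy} overestimates each coordinate in steady state by a factor at most $\Gamma\in[1+1/n,\,n^{1/5}]$, then
\[
m\ \ge\ \frac{c\,n^3}{\Gamma^4(\Gamma-1)}.
\]
The proof shows that each coordinate needs a Markov clock with about $n^2$ states, and that the $n$ clocks can share few of them. Its main tool is an inequality of Aldous--Shepp type for many clocks at once, each of which may succeed with only a small probability. We then construct, for every stable continuous-time system with real spectrum and every $\varepsilon\in[1/n,1]$, an observer of order $O(n^3/\varepsilon)$ with $\Gamma=1+\varepsilon$. Thus, in the worst case, the comparison of orders in \cite{zpy} is reversed once comparable accuracy is required.

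\section{Preliminaries}

\emph{Notation.}
Absolute values and inequalities of matrices are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm, $e_j$ is a standard basis vector, and $\one$ is the vector of ones. The matrix $\Qm$ is obtained from $Q$ by taking absolute values off the diagonal. Recall that $|e^{tQ}|\le e^{t\Qm}$ for $t\ge0$, and that $\mu_\infty(Q)$ is the largest entry of $\Qm\one$. The letters $c,C,n_0$ denote positive absolute constants that may change from line to line, while $c_1,C_1,C_2$ are fixed once chosen.

\begin{defn}[Lifting]\label{def:lift}
A lifting of order $m$ of $A\in\R^{n\times n}$ is a pair $P\in\R^{m\times n}$, $Q\in\R^{m\times m}$ such that $P$ has rank $n$, $PA=QP$, and $\Qm$ is Hurwitz.
\end{defn}

The condition used in \cite[Theorem 1]{zpy} is $\mu_\infty(Q)<0$. It implies that $\Qm$ is Hurwitz. Conversely, it holds for any lifting after the rows of $P$ are divided by the entries of $(-\Qm)^{-1}\one$, which does not change the set estimates below.

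Our example is built from the Laguerre network. Let $A_0\in\R^{n\times n}$ be lower triangular, with $-1/2$ on the diagonal and $-1$ everywhere below it.

\begin{lem}\label{lem:lag}
Let $n\ge11$.
\begin{enumerate}
\item[(a)] For a unit row $v$, the curve $f(t)=ve^{tA_0}$ satisfies $\|f(t)\|\le1$ for $t\ge0$ and $\int_0^\infty\|f\|\,dt\le12n$. For $t\ge n/4$ it satisfies $\|f'(t)\|\le2$ and $\|f''(t)\|\le5$.
\item[(b)] The function $F(t,t')=\frac1n\operatorname{tr}(e^{tA_0}e^{t'A_0^\top})$, $t,t'\ge0$, satisfies $|F(t,t')|\le2/|t-t'|$. Moreover, $F(t,t)\ge1/8$ for $t\le n/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell_j(x)$ be $e^{-x/2}$ times the $j$th Laguerre polynomial. These functions are orthonormal in $L^2(0,\infty)$ and satisfy \cite[Chapter V]{szego}
\[
x\ell_j=-(j+1)\ell_{j+1}+(2j+1)\ell_j-j\ell_{j-1},\qquad
\mathcal L\ell_j\triangleq-(x\ell_j')'+\tfrac x4\ell_j=(j+\tfrac12)\ell_j .
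\]
The column $\ell=(\ell_0,\dots,\ell_{n-1})^\top$ solves $\ell'=A_0\ell$. Hence, with $\psi=v\ell$, we have $\|f^{(k)}(t)\|=\|\psi^{(k)}\|_{L^2(t,\infty)}$.

Applying the recurrence twice gives $\|x^2\psi\|_{L^2}\le16n(n+1)\le32n^2$. So $\|f(t)\|\le\min(1,32n^2/t^2)$, and this bound has integral at most $12n$. Next, $\int x\psi'^2dx\le\langle\mathcal L\psi,\psi\rangle\le n$, which bounds $f'$. The identity $\psi''=\psi/4-(\psi'+\mathcal L\psi)/x$ then gives $\|f''(t)\|\le\frac14+\frac8n+4\le5$ for $t\ge n/4$.

For (b), write $F(t,t')=\frac1n\int_0^\infty\ell(x+t)^\top\ell(x+t')\,dx$. The Christoffel--Darboux formula
\[
(x-y)\,\ell(x)^\top\ell(y)=n\bigl(\ell_{n-1}(x)\ell_n(y)-\ell_n(x)\ell_{n-1}(y)\bigr)
\]
and the Cauchy--Schwarz inequality give the first bound. Finally, $F(t,t)=\Pr(X>t)$, where $X$ has density $\|\ell(x)\|^2/n$. The recurrence gives $\mathbb EX=n$ and $\mathbb EX^2=2n^2$. By the Paley--Zygmund inequality, $\Pr(X>n/2)\ge1/8$.
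\end{proof}

\section{Problem Formulation}

Once an observer gain has been chosen, the error of the nominal state estimate obeys
\begin{equation}\label{eq:sys}
\dot x=Ax+Ww,\qquad |w|\le\one .
\end{equation}
Here $A$ is the Hurwitz closed-loop matrix, and $w$ collects the process and measurement noise. For a stable plant without measurements, such as the second example in \cite{zpy}, there is no gain to choose and $A$ is the plant matrix. Our lower bound can be read in that setting.

The exact steady-state bound on $|x_j|$ is
\[
\rho_j=\int_0^\infty\|e_j^\top e^{tA}W\|_1\,dt .
\]
The vector $\rho$ is the limit of $\varrho$ in the $n^2+n$ equations $\dot\Phi=A\Phi$, $\dot\varrho=|\Phi W|\one$, started at $\Phi=I$, $\varrho=0$.

Given a lifting, the observer of \cite{zpy} propagates bounds $\underline z\le z\le\overline z$ on the lifted state. Their half-width obeys $\dot r_t=\Qm r_t+|PW|\one$ and converges to
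\begin{equation}\label{eq:r}
r=(-\Qm)^{-1}|PW|\one .
\end{equation}
The limiting enclosure of the error is therefore the polytope $\{x:|Px|\le r\}$. The best interval for $x_j$ that can be read from it has half-width
\[
\hat\rho_j=\max\{x_j:|Px|\le r\}.
\]
Other read-outs, such as the pseudoinverse formula in \cite{zpy}, are no narrower. If there are measurements, one may also intersect with the current measurement strip, which can only improve our upper bound. We call the lifting \emph{$\Gamma$-tight} if $\hat\rho_j\le\Gamma\rho_j$ for all $j$.

\begin{problem}\label{prob}
Determine the least $m^*(n,\Gamma)$ such that every system \eqref{eq:sys}, with $A\in\R^{n\times n}$ Hurwitz with real spectrum and $W$ arbitrary, has a $\Gamma$-tight lifting of order at most $m^*(n,\Gamma)$.
\end{problem}

\section{Order of Tight Interval Observers}

Section \ref{sec:clock} proves the inequality for Markov clocks. Section \ref{sec:lower} applies it to an arbitrary lifting of a rotated Laguerre network. Section \ref{sec:upper} gives the matching design.

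\subsection{An Inequality for Shared Markov Clocks}\label{sec:clock}

Let $M\in\R^{m\times m}$ be Metzler and Hurwitz, with $\kappa\triangleq-M\one\ge0$. Since $\int_0^\infty e^{tM}\kappa\,dt=\one$, the weights $(e^{tM})_{il}\kappa_l\,dt$ form a probability law on pairs $(l,t)$. This is the law of the last state and the absorption time of a Markov chain started at $i$.

Suppose that there are $k$ tasks, and that each last state $l$ spreads one unit of mass over guesses of the form (task, elapsed time). Formally, let $\nu_{lj}$, for $l\le m$ and $j\le k$, be nonnegative measures on $[2T,\infty)$ with $\sum_j\nu_{lj}(\R)\le1$. Fix a resolution $\delta>0$ and define, for $\sigma\ge\delta$,
\begin{equation}\label{eq:u}
\phi_{lj}(t,\sigma)=\frac\delta\sigma\int e^{-(t-\tau)^2/2\sigma^2}\nu_{lj}(d\tau),\qquad
u_{ij}(s,\sigma)=\sum_l\int_0^\infty(e^{tM})_{il}\kappa_l\,\phi_{lj}(s+t,\sigma)\,dt .
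\end{equation}
Thus $u_{ij}(0,\delta)$ measures how well the chain started at $i$ names task $j$ and tells the time to within $\delta$.

\begin{lem}[Shared Clocks]\label{lem:clock}
Suppose that $\max_iu_{ij}(0,\delta)\ge p$ for every $j\le k$, where $p>0$ and $pT\ge e\delta$. Then
\[
m\ \ge\ c\,k\,\Bigl(\frac{pT}{\delta}\Bigr)^2\Bigl(\log\frac ep\Bigr)^{-13/2}.
\]
\end{lem}

\begin{proof}
Put $p_0=p/e$, $\Lambda=\log(1/p_0)$ and $U_j=\max_iu_{ij}$. Primes denote derivatives in $s$. We show that, at a suitable scale $\sigma$, the envelope $U_j$ is often nearly flat while the function attaining it is strictly concave. One state can account for only a short set of such times.

\emph{Basic estimates.} By \eqref{eq:u}, there are nonnegative measures $\mu_{ij}$ with $\sum_j\mu_{ij}(\R)\le1$ and
$u_{ij}=\frac\delta\sigma\int e^{-(s-y)^2/2\sigma^2}\mu_{ij}(dy)$. Writing $u$ for $u_{ij}$, we obtain
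\begin{equation}\label{eq:heat}
u\le\frac\delta\sigma,\qquad \sum_j\int_\R u_{ij}\,ds\le\sqrt{2\pi}\,\delta,\qquad \sigma\partial_\sigma u=\sigma^2u''\ge-u .
\end{equation}
In particular $p\le1$ and $\Lambda\ge1$. Splitting the integral at $|s-y|=2\sigma\sqrt\Lambda$ also gives
\begin{equation}\label{eq:der}
\sigma|u'|\le C\Lambda^{1/2}(u+p_0),\qquad \sigma^3|u'''|\le C\Lambda^{3/2}(u+p_0).
\end{equation}
We use repeatedly that a maximum of finitely many smooth functions is locally Lipschitz, and that its derivative, where it exists, equals that of every function attaining the maximum.

\emph{Monotonicity in $s$.} Integration by parts gives $u_{ij}'=-\sum_lM_{il}u_{lj}-\kappa_i\phi_{ij}$. If $u_{ij}=U_j$, the Metzler property yields $u_{ij}'\ge\kappa_i(u_{ij}-\phi_{ij})$. For $s\in[0,T]$,
\[
\phi_{ij}(s,\sigma)\le\frac\delta\sigma e^{-T^2/2\sigma^2}\le\frac\delta T\le p_0 .
\]
Hence $\max(U_j,p_0)$ is nondecreasing in $s\in[0,T]$ for each $\sigma$. In particular, $U_j(s,\delta)\ge p$ on $[0,T]$.

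\emph{Choice of scale.} Call $(j,s,\sigma)$ good if some $i$ with $u_{ij}=U_j$ satisfies
\begin{equation}\label{eq:good}
u_{ij}\ge p_0,\qquad \sigma^2u_{ij}''\le-u_{ij}/(2\Lambda).
\end{equation}
Fix $j$ and $s\in[0,T]$, and let $\log(\sigma/\delta)$ run over $[0,\Lambda]$. The function $\log U_j$ starts at or above $\log p_0+1$. By \eqref{eq:heat}, it reaches $\log p_0$, and its slope is at least $-1$. Until it first reaches $\log p_0$, the points that are not good account for a drop of at most $1/2$. So the good values of $\log\sigma$ have measure at least $1/2$. By Fubini's theorem, there is a $\sigma\in[\delta,\delta/p_0]$ for which the good pairs $(j,s)$, $s\in[0,T]$, have total length at least $kT/(2\Lambda)$. Fix this $\sigma$.

The nondecreasing function $\log\max(U_j,p_0)$ rises by at most $\Lambda$ on $[0,T]$. Its slope therefore exceeds $\beta=4\Lambda^2/T$ on a set of length at most $T/(4\Lambda)$. Let $S_{ij}$ be the set of $s$ at which \eqref{eq:good} holds and $0\le u_{ij}'\le\beta u_{ij}$. We have shown that
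\begin{equation}\label{eq:many}
\sum_{i,j}\operatorname{length}(S_{ij})\ge\frac{kT}{4\Lambda}.
\end{equation}

\emph{Contribution of one state.} Divide $\R$ into cells of length $h=c\sigma\Lambda^{-5/2}$. Suppose that a cell contains a point of $S_{ij}$, and let $u_0\ge p_0$ be the value of $u=u_{ij}$ there. If $c$ is small enough, \eqref{eq:der} implies that throughout the cell
\[
u_0/2\le u\le2u_0,\qquad u''\le-u_0/(4\Lambda\sigma^2).
\]
On the part of $S_{ij}$ in this cell we have $0\le u'\le2\beta u_0$, so that part has length at most $8\beta\Lambda\sigma^2$. The cell also contributes at least $hp_0/2$ to $\int u_{ij}\,ds$. By \eqref{eq:heat}, each $i$ has at most $C\delta/(hp_0)$ such pairs ($j$, cell). Consequently,
\[
\sum_j\operatorname{length}(S_{ij})\le\frac{C\delta\sigma\Lambda^{11/2}}{p_0T}\le\frac{C\delta^2\Lambda^{11/2}}{p_0^2T}.
\]
Summing over $i$ and comparing with \eqref{eq:many} proves the lemma.
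\end{proof}

\subsection{A System that Requires Cubic Order}\label{sec:lower}

We rotate the Laguerre network so that the rows of its transition matrix trace $n$ long and almost orthogonal curves. The use of random directions to obstruct approximation by small polytopes is in the spirit of Gluskin \cite{gluskin}. For an orthogonal matrix $O$, put
\[
A=OA_0O^\top,\qquad f_j(t)=e_j^\top e^{tA},\qquad\theta_j=f_j/\|f_j\|,\qquad \mathcal I=[n/4,n/2].
\]

\begin{lem}\label{lem:curves}
For $n\ge n_0$, the matrix $O$ can be chosen so that the following hold for all $j,j'$ and all $t,t'\in\mathcal I$, with $\eta=C\sqrt{(\log n)/n}$.
\begin{enumerate}
\item[(i)] $\|\theta_j'(t)\|\le C_1$ and $\|\theta_j''(t)\|\le C_1$.
\item[(ii)] $|\langle\theta_j(t),\theta_{j'}(t')\rangle|$ is at most $\eta$ if $j\ne j'$, and at most $\eta+18/|t-t'|$ if $j=j'$.
\item[(iii)] The set $J_j=\{t\in\mathcal I:\|\theta_j'(t)\|\ge1/144\}$ satisfies $\int_{J_j}\|f_j\|\,dt\ge c_1\int_0^\infty\|f_j\|\,dt$.
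\end{enumerate}
\end{lem}

\begin{proof}
Draw $O$ uniformly from $SO(n)$. Then $\langle f_j(t),f_{j'}(t')\rangle$ is the $(j,j')$ entry of $Oe^{tA_0}e^{t'A_0^\top}O^\top$. Its mean is $F(t,t')$ if $j=j'$ and zero otherwise. By Lemma \ref{lem:lag}(a), it is $2$-Lipschitz in $O$ for the Frobenius norm. Such a function deviates from its mean by more than $y$ with probability at most $2e^{-cny^2}$ \cite[Chapter 5]{meckes}.

Take a union bound over $j,j'$ and over $t,t'$ in a grid of spacing $1/n$ in $\mathcal I$. This involves at most $n^6$ events. Since $\|f_j'\|\le2$ on $\mathcal I$, some $O$ makes every deviation on $\mathcal I\times\mathcal I$ at most $\eta/9$. For large $n$, Lemma \ref{lem:lag} now gives $\|f_j\|\ge1/3$ on $\mathcal I$, and then (i) and (ii).

By (ii), two points of $\theta_j$ whose times differ by $72$ are at distance at least $1$. Within such a time interval, speeds below $1/144$ contribute arc length at most $1/2$. So $J_j$ meets the interval in a set of length at least $1/(2C_1)$, and $J_j$ has total length at least $cn$. Together with $\|f_j\|\ge1/3$ on $\mathcal I$ and $\int_0^\infty\|f_j\|\,dt\le12n$, this proves (iii).
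\end{proof}

Fix this $A$, and choose $W$ so that every row $v$ satisfies
\begin{equation}\label{eq:W}
\|v\|\le\|vW\|_1\le(1+1/n)\|v\| .
\end{equation}
Such a $W$ exists because $\|v\|$ is a constant multiple of the average of $|v\xi|$ over unit vectors $\xi$, and finite sums approximate that average uniformly. The disturbance set is then nearly a Euclidean ball.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $n\ge n_0$ and $1+1/n\le\Gamma\le n^{1/5}$. Every $\Gamma$-tight lifting of this system $(A,W)$, whose only eigenvalue is $-1/2$, has order
\[
m\ge\frac{c\,n^3}{\Gamma^4(\Gamma-1)}.
\]
\end{thm}

\begin{proof}
\emph{The Markov chain.} Delete any zero rows of $P$, together with the corresponding rows and columns of $Q$. This leaves a lifting and does not increase the remaining entries of $r$. Now $r>0$, and we rescale the rows $P_l$ of $P$ so that $r=\one$. By \eqref{eq:r} and \eqref{eq:W}, the matrix $M=\Qm$ satisfies
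\[
-M\one=\kappa,\qquad\kappa_l=\|P_lW\|_1\ge\|P_l\| .
\]
Linear programming duality gives rows $d_j$ with $d_jP=e_j^\top$ and $\|d_j\|_1=\hat\rho_j$. Define a probability law $\pi_j$ on pairs $(l,t)$ and a correlation $\chi_j\in[0,1]$ by
\[
\pi_j(l,dt)=\hat\rho_j^{-1}\bigl(|d_j|e^{tM}\bigr)_l\,\kappa_l\,dt,\qquad
\chi_j(l,t)=|\langle P_l,\theta_j(t)\rangle|/\|P_l\| .
\]

\emph{Tightness forces correlation.} We have $f_j(t)=d_je^{tQ}P$. Taking the inner product with $\theta_j(t)$ gives
\[
\|f_j(t)\|\le\sum_l(|d_j|e^{tM})_l\,\kappa_l\,\chi_j(l,t).
\]
Put $\gamma=(1+1/n)\Gamma$, so that $\hat\rho_j\le\gamma\int_0^\infty\|f_j\|\,dt$. Integrating over $J_j$ and over $[0,\infty)$ yields
\begin{equation}\label{eq:corr}
\int_{t\in J_j}\chi_j\,d\pi_j\ge\frac{c_1}\gamma,\qquad\int(1-\chi_j)\,d\pi_j\le\frac{\gamma-1}\gamma .
\end{equation}
Set
\[
\alpha=\max\Bigl\{\frac{c_1}{2\gamma},\ 1-\frac{2(\gamma-1)}{c_1}\Bigr\}\in(0,1),\qquad
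Z_{lj}=\{t\in J_j:\chi_j(l,t)\ge\alpha\}.
\]
Then $\int_{\chi_j<\alpha}\chi_j\,d\pi_j\le c_1/(2\gamma)$. This is immediate if $\alpha$ equals the first term in the maximum. If it equals the second, apply Markov's inequality to $1-\chi_j$. By \eqref{eq:corr} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:succ}
\int_{t\in Z_{lj}}\chi_j(l,t)^2\,d\pi_j\ge\Bigl(\frac{c_1}{2\gamma}\Bigr)^2 .
\end{equation}

\emph{The guesses.} Cover $\mathcal I$ by consecutive closed cells of length $1/(144C_1)$. Fix $l$. For every $j$ and every cell that meets $Z_{lj}$, select a point $\tau$ of the intersection at which $\chi_j(l,\cdot)$ is largest. Give this point the mass $\chi_j(l,\tau)^2$.

Let $t$ be another point of the same intersection. By Lemma \ref{lem:curves}(i) and $\|\theta_j'(\tau)\|\ge1/144$,
\[
|t-\tau|/288\le\|\theta_j(t)-\theta_j(\tau)\|\le1\le\|\theta_j(t)+\theta_j(\tau)\| .
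\]
Each of $\theta_j(t)$ and $\theta_j(\tau)$ is within $\sqrt{2(1-\alpha)}$ of one of $\pm P_l/\|P_l\|$. It follows that
\begin{equation}\label{eq:delta}
|t-\tau|\le\delta\triangleq576\sqrt{2(1-\alpha)},\qquad\text{where}\quad\delta^2\le C\min(1,\Gamma-1).
\end{equation}
The last bound uses $\gamma-1\le3(\Gamma-1)$ for $1+1/n\le\Gamma\le2$.

Next we bound the total mass $S$ of the points selected for this $l$, over all $j$. Suppose that there are $q\ge1$ of them. The mass $S$ is at most the largest eigenvalue of the Gram matrix of the selected vectors $\theta_j(\tau)$. There is at most one point for each pair ($j$, cell), so Lemma \ref{lem:curves}(ii) bounds the absolute row sums of that matrix and gives
\[
q\alpha^2\le S\le C\log(2q)+q\eta .
\]
Since $\alpha^2\ge cn^{-2/5}$, we have $\eta\le\alpha^2/2$ for large $n$. Hence $S\le2C\log(2S/\alpha^2)$, which implies $S\le B\triangleq C\log(2\Gamma)$.

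\emph{Conclusion.} Let $\nu_{lj}$ consist of the selected point masses divided by $B$. These measures are admissible in \eqref{eq:u} with $k=n$ and $T=n/8$. By \eqref{eq:delta}, $\phi_{lj}(t,\delta)\ge e^{-1/2}\chi_j(l,t)^2/B$ for $t\in Z_{lj}$. Averaging $u_{ij}(0,\delta)$ over $i$ with the probability vector $|d_j|/\hat\rho_j$ and using \eqref{eq:succ}, we find
\[
\max_iu_{ij}(0,\delta)\ge\int\phi_{lj}(t,\delta)\,d\pi_j\ge p\triangleq\frac{c}{\Gamma^2\log(2\Gamma)} .
\]
For large $n$ we have $pT\ge e\delta$. Lemma \ref{lem:clock} gives
\[
m\ge\frac{c\,n^3}{\min(1,\Gamma-1)\,\Gamma^4\log^{17/2}(2\Gamma)} .
\]
Finally, $\min(1,\Gamma-1)\log^{17/2}(2\Gamma)\le C(\Gamma-1)$ for all $\Gamma>1$.
\end{proof}

The cubic growth does not depend on having very many disturbances. By Kashin's theorem \cite{kashin}, some $W\in\R^{n\times2n}$ satisfies $\|v\|\le\|vW\|_1\le C\|v\|$ for all $v$. For that $W$, the same proof with $\gamma=C\Gamma$ and $\delta\le C$ gives $m\ge cn^3/\Gamma^5$ for $1\le\Gamma\le n^{1/5}$.

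\subsection{A Matching Observer Design}\label{sec:upper}

Let $A$ now be any matrix with eigenvalues $-\lambda_1,\dots,-\lambda_n<0$. Take a list of rates $a_1\ge\dots\ge a_K>0$ that contains all the $\lambda_i$, with multiplicity, and put
\begin{equation}\label{eq:design}
h_k=\frac1{a_k},\qquad\Pi_k(s)=\prod_{j<k}(1+h_js),\qquad
P=\begin{bmatrix}\Pi_1(A)\\ \vdots\\ \Pi_K(A)\end{bmatrix}.
\end{equation}
The blocks of $P$ are explicit Euler approximations of the transition matrix. They satisfy
\[
\Pi_k(A)A=a_k\bigl(\Pi_{k+1}(A)-\Pi_k(A)\bigr),
\]
and $\Pi_{K+1}(A)=0$ by the Cayley--Hamilton theorem. So $PA=QP$, where $Q$ has diagonal blocks $-a_kI$ and superdiagonal blocks $a_kI$. This $Q$ is Metzler and Hurwitz. The first block of $P$ is $I$, so we have a lifting of order $nK$ whose first $n$ coordinates are the original state. Solving \eqref{eq:r} by back substitution gives
\begin{equation}\label{eq:euler}
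\hat\rho_j\le r_j=\sum_{k=1}^Kh_k\|e_j^\top\Pi_k(A)W\|_1,\qquad j\le n .
\end{equation}

It remains to choose few rates while keeping this sum close to $\rho_j$, however stiff or non-normal $A$ is. For a parameter $N$, define
\begin{equation}\label{eq:mesh}
\varphi(y)=\min(y,1/y)^{1/18},\qquad D(a)=N\sum_{i=1}^n\varphi\Bigl(\frac a{N\lambda_i}\Bigr).
\end{equation}
Our list consists of one copy of each $\lambda_i$ and $\lfloor D(2^l)\rfloor$ copies of $2^l$ for each $l\in\mathbb Z$. Summing geometric series gives $K\le CnN$ for $N\ge1$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:euler}
Let $n\ge n_0$ and $n\le N\le n^3$. For any real row $v$ and column $b$, these rates satisfy
\[
\sum_{k=1}^Kh_k\,|v\Pi_k(A)b|\le\Bigl(1+\frac{C_2n}N\Bigr)\int_0^\infty|ve^{tA}b|\,dt,
\]
where $C_2\ge1$ is an absolute constant.
\end{lem}

\begin{thm}[Upper Bound]\label{thm:upper}
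Let $A\in\R^{n\times n}$ be Hurwitz with real spectrum, and let $1/n\le\varepsilon\le1$. There is a lifting of order at most $Cn^3/\varepsilon$, with $Q$ Metzler, that is $(1+\varepsilon)$-tight for every $W$.
\end{thm}

\begin{proof}
Let $n_1=\lceil\max(n_0,C_2)\rceil$. If $n\ge n_1$, take $N=C_2n/\varepsilon\in[n,n^3]$. Apply Lemma \ref{lem:euler} with $v=e_j^\top$ to each column of $W$, and sum as in \eqref{eq:euler}. If $n<n_1$, use the rates of the $n_1\times n_1$ matrix $\operatorname{diag}(A,-I)$ and enlarge $C$.
\end{proof}

The two theorems answer Problem \ref{prob} as follows.

\begin{cor}
For $n\ge n_0$ and $1/n\le\varepsilon\le1$,
\[
c\,n^3/\varepsilon\le m^*(n,1+\varepsilon)\le C\,n^3/\varepsilon .
\]
For each fixed $\Gamma>1$, $m^*(n,\Gamma)=\Theta(n^3)$ as $n\to\infty$. For $n\ge n_0$, every lifting of order at most $n^2+n$ of the system in Theorem \ref{thm:lower} has $\hat\rho_j\ge cn^{1/5}\rho_j$ for some $j$.
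\end{cor}

\begin{proof}
The first two claims follow from Theorems \ref{thm:lower} and \ref{thm:upper}, since $m^*$ is nonincreasing in $\Gamma$. For the last, apply Theorem \ref{thm:lower} with $\Gamma$ equal to a sufficiently small multiple of $n^{1/5}$. Its lower bound then exceeds $2n^2$.
\end{proof}

\section{Illustrative Examples}

\subsection{Continuous-Time Example}

The effect of lifting on accuracy can be computed by hand for
\[
A=\begin{bmatrix}-1&0\\-2&-1\end{bmatrix},\qquad W=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The impulse response of $x_2$ is $(1-2t)e^{-t}$, so $\rho_2=4e^{-1/2}-1\approx1.426$. The square lifting $P=I$ gives a stable observer with $\hat\rho_2=3$.

Now use \eqref{eq:design} with $k$ copies of the rate $2k+1$, followed by the rates $1,1$. The first $k$ Euler steps bring the second coordinate of $W$ exactly to zero, and \eqref{eq:euler} becomes
\[
r_2=4\Bigl(1+\frac1{2k}\Bigr)^{-k}-1 .
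\]
This equals $5/3$ for $k=1$ and $1.56$ for $k=2$. It exceeds $\rho_2$ by $\Theta(1/k)$.

\subsection{Discrete-Time Example}

Take $(A,W)$ from Theorem \ref{thm:lower}, and let $A_d=I+hA$ and $W_d=hW$. The only eigenvalue of $A_d$ is $1-h/2$. The exact bounds $\sum_{k\ge0}\|e_j^\top A_d^kW_d\|_1$ tend to $\rho_j$ as $h\to0$. Fix $h\in(0,1)$ so that they are at most $(1+1/n)\rho_j$.

A discrete-time observer of \cite{zpy} has $PA_d=Q_dP$ and $\|Q_d\|_\infty<1$, and its limiting half-width is $r_d=(I-|Q_d|)^{-1}|PW_d|\one$. Put $Q=(Q_d-I)/h$. Then $PA=QP$ and $\Qm\le(|Q_d|-I)/h$. Hence $(P,Q)$ is a lifting of $A$ with $\Qm r_d+|PW|\one\le0$, which implies $r\le r_d$. A $\Gamma$-tight discrete-time observer thus yields a $(1+1/n)\Gamma$-tight lifting of the same order. The bound of Theorem \ref{thm:lower} therefore holds for $(A_d,W_d)$, with a smaller $c$, whenever $1+1/n\le\Gamma\le n^{1/5}/2$.

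\section{Conclusion and Future Work}

For continuous-time systems with real spectrum, $n$ lifted states suffice for stability, while a fixed relative accuracy in all coordinates takes $\Theta(n^3)$ states in the worst case. For large $n$, the dependence on the accuracy is $\Theta(1/\varepsilon)$ on the range $1/n\le\varepsilon\le1$. These statements concern the lifted observers of \cite{zpy}. They do not restrict schemes that compute their widths in another way, for example offline. The constants in our proofs are far from practical and have not been optimized. We have not determined the sharp dependence on $\Gamma$ when it grows with $n$, the order for $\varepsilon<1/n$, or a matching upper bound in discrete time.

\section*{Appendix}

We prove Lemma \ref{lem:euler}. Put
\[
E=n/N\le1,\qquad g(t)=ve^{tA}b,\qquad g_k=v\Pi_k(A)b,\qquad t_k=\sum_{j<k}h_j .
\]
If $g\equiv0$, then all $g_k$ vanish. Otherwise normalize $\int_0^\infty|g|\,dt=1$. Call $k$ \emph{sparse} if $D(a_k)\le N/\sqrt n$, and \emph{dense} otherwise. We show that
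\begin{equation}\label{eq:goal}
\sum_{k\text{ sparse}}h_k|g_k|\le CE,\qquad\sum_{k\text{ dense}}\int_{t_k}^{t_{k+1}}|g_k-g(t)|\,dt\le CE .
\end{equation}
The lemma then follows from the triangle inequality. Since $K\le CnN$, an error of $CN^{-2}$ for each $k$ is acceptable in \eqref{eq:goal}.

\subsubsection*{Step 1: A bound in the left half-plane}

The function $G(s)=v(sI-A)^{-1}b$ has modulus at most $1$ on the imaginary axis. The product $G(s)\prod_i\frac{\lambda_i+s}{\lambda_i-s}$ is analytic in the closed left half-plane and vanishes at infinity, so it has modulus at most $1$ there.

Fix $k$ and write $a=a_k$. Call $\lambda_i$ \emph{used} if its copy in the list has index below $k$, and \emph{unused} otherwise. Used rates are at least $a$, and unused rates are at most $a$. Call the other entries of the list \emph{dyadic}. For $x=-\operatorname{Re}s\ge0$ we have $|\frac{\lambda-s}{\lambda+s}|^2=1+4x\lambda/|s+\lambda|^2$. Therefore
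\begin{equation}\label{eq:master}
|G(s)\Pi_k(s)|\le\prod_{\text{unused}}e^{2x\lambda_i/|s+\lambda_i|^2}\prod_{\text{used}}\Bigl|1-\frac s{\lambda_i}\Bigr|\prod_{\text{dyadic }j<k}|1+h_js| .
\end{equation}
Moreover, $g_k=\frac1{2\pi\ii}\oint G\Pi_k\,ds$, where the contour need only enclose the unused $-\lambda_i$.

\subsubsection*{Step 2: Sparse indices}

For sparse $k$, definition \eqref{eq:mesh} and $N\le n^3$ give
\[
\zeta\triangleq\sum_i\min(a/\lambda_i,\lambda_i/a)\le N\bigl(D(a)/N\bigr)^{18}\le Nn^{-9}\le N^{-2}.
\]
Integrate over the circle $|s+d|=d$ with $d=2\zeta a\le a$, on which $|s|^2=2dx$. The unused rates sum to at most $d/2$. So their poles lie inside the circle, $|s+\lambda_i|^2\ge dx$ for each of them, and the first product in \eqref{eq:master} is at most $e$. The second is at most $\exp(\sum_{\text{used}}2d/\lambda_i)\le e^{4\zeta^2}\le e$. The third is at most $1$, because $h_jd\le1$. Hence
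\[
h_k|g_k|\le e^2d/a\le CN^{-2}.
\]
This proves the first part of \eqref{eq:goal}.

\subsubsection*{Step 3: Scales at a dense index}

For dense $k$, write $D=D(a)$ and define
\[
\Omega=\Omega_k=2^{16}a\sqrt{E/D},\qquad R=\Omega D/a .
\]
We have $D\le nN$ and $D\ge ED\ge\sqrt n$. For large $n$, it follows that
\begin{equation}\label{eq:scales}
2^{16}a/N\le\Omega\le aE/32,\qquad R\ge n^{1/4}.
\end{equation}
The quantity $\min(2^{-32}/y,y)$ is at most $2^{-16}$ and at most $\min(y,1/y)$. Taking the geometric mean shows that it is at most $2^{-8}\varphi(y)$. With $y=a/(N\lambda_i)$, this gives
\begin{equation}\label{eq:delay}
\sum_i\min\Bigl(\frac{\lambda_i}{\Omega^2},\frac1{\lambda_i}\Bigr)\le\frac D{256a}.
\end{equation}
In particular, the used rates contribute at most $D/(256a)$ to $t_k$.

The function in \eqref{eq:mesh} varies slowly: for all $a',a''>0$,
\begin{equation}\label{eq:slow}
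D(a')\le D(a'')\max(a'/a'',a''/a')^{1/18}.
\end{equation}
So the dyadic rates contribute at most $CD/a$ to $t_k$. Also, the dyadic rate in $[4a,8a)$ occurs at least $D/2$ times, always before index $k$. Since $h_j\le1/a$ for $j<k$, we conclude that
\begin{equation}\label{eq:time}
\frac D{16a}\le t_k\le\frac{CD}a,\qquad
\sum_{\text{dyadic }j<k}h_j(1-ah_j)\ge\frac{3D}{64a},\qquad
\Omega^2\sum_{j<k}h_j^2\le CE .
\end{equation}

\subsubsection*{Step 4: Reduction to low frequencies}

We use a cutoff of de la Vall\'ee Poussin type. Solving a Vandermonde system gives absolute constants $\beta_1,\dots,\beta_{15}$ such that
\[
\sum_{l=1}^{15}\beta_lH_l(s)\equiv1,\qquad H_l(s)=\Bigl(1+\frac{s^2}{l^2\Omega^2}\Bigr)^{14}.
\]
Let $\mathcal C_l$ be the positively oriented polygon with vertices $\pm\ii l\Omega$, $a(-1\pm\ii)$ and $-2a$. Let $\mathcal C_l'$ be obtained from it by replacing the two edges at $-2a$ with the rays from $a(-1\pm\ii)$ to infinity along $\arg s=\pm3\pi/4$. For $t\in[t_k,t_{k+1}]$, Cauchy's theorem gives
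\begin{equation}\label{eq:split}
g_k-g(t)=\sum_l\frac{\beta_l}{2\pi\ii}\Bigl(\int_{\mathcal C_l}G\,\Pi_kH_l\,ds-\int_{\mathcal C_l'}G\,e^{ts}H_l\,ds\Bigr).
\end{equation}

Consider the parts of these contours that are off the imaginary axis. There,
\[
|s+\lambda_i|^2\ge\tfrac12\max(\Omega,\lambda_i)^2
\]
holds for every $i$ on $\mathcal C_l'$, and for every unused $\lambda_i$ on $\mathcal C_l$. Indeed, $|\operatorname{Im}s|\ge\max(\Omega,x)$ on $\mathcal C_l'$, while the edges at $-2a$ have distance at least $a/\sqrt2$ from $[-a,0]$.

On $\mathcal C_l$ we also have $|s|^2\le2ax+l^2\Omega^2$, since this convex inequality holds at the vertices. Hence, for $j<k$ and used $\lambda_i$,
\[
|1+h_js|^2\le1-2xh_j(1-ah_j)+l^2\Omega^2h_j^2,\qquad
\Bigl|1-\frac s{\lambda_i}\Bigr|^2\le1+\frac{4x}{\lambda_i}+\frac{l^2\Omega^2}{\lambda_i^2}.
\]
Combining these bounds with \eqref{eq:master}, \eqref{eq:delay} and \eqref{eq:time} gives $|G\Pi_k|\le Ce^{-Dx/(32a)}$ on the off-axis part of $\mathcal C_l$. On that of $\mathcal C_l'$, Step 1 and the same estimates give
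\[
|Ge^{ts}|\le e^{Dx/(64a)-xt_k}\le e^{-Dx/(32a)}.
\]

On each off-axis branch, $|ds|\le\sqrt2\,dx$, and $s$ is within $\sqrt2\,x$ of one of $\pm\ii l\Omega$. So $|H_l(s)|\le C(x/\Omega+x^2/\Omega^2)^{14}$. After multiplication by $h_k=1/a$, the off-axis contribution to \eqref{eq:split} is at most
\[
\frac Ca\int_0^\infty\Bigl(\frac x\Omega+\frac{x^2}{\Omega^2}\Bigr)^{14}e^{-Dx/(32a)}\,dx
\le\frac{C}{DR^{14}}\le\frac{C}{Nn^3}\le\frac C{N^2},
\]
which is acceptable.

\subsubsection*{Step 5: Summing the low-frequency errors}

Put $\Psi(s)=\Pi_k(s)e^{-t_ks}-e^{(t-t_k)s}$. The remaining part of \eqref{eq:split} equals $\int_0^\infty g(\tau)\mathcal K(\tau)\,d\tau$, where
\[
\mathcal K(\tau)=\sum_l\frac{\beta_l}{2\pi}\int_{-l\Omega}^{l\Omega}e^{-\ii\omega(\tau-t_k)}\Psi(\ii\omega)H_l(\ii\omega)\,d\omega .
\]
For $|s|\le16\Omega$ and $j\le k$, \eqref{eq:scales} gives $|h_js|\le E/2$. Using $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$ and \eqref{eq:time}, we obtain $|\Psi(s)|\le CE$ on this disc. By Cauchy's estimates, $|\Psi^{(q)}(s)|\le CE\Omega^{-q}$ for $|s|\le15\Omega$ and $q\le14$. Each $H_l$ vanishes to order $14$ at the ends of its interval. Fourteen integrations by parts, together with the direct bound, therefore give
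\[
|\mathcal K(\tau)|\le CE\,\Omega_k\bigl(1+\Omega_k|\tau-t_k|\bigr)^{-14},
\]
uniformly in $t\in[t_k,t_{k+1}]$. It remains to show that, for every $\tau>0$,
\begin{equation}\label{eq:sum}
\sum_{k\text{ dense}}h_k\Omega_k\bigl(1+\Omega_k|\tau-t_k|\bigr)^{-14}\le C .
\end{equation}

We have $h_k\Omega_k=R/D$ and $\Omega_kt_k\ge R/16$. A term with $|\tau-t_k|\ge t_k/2$ is thus at most $C/(DR^{13})\le C/(nN)$. These terms have a bounded sum.

For the other terms, $t_k\in[2\tau/3,2\tau]$. By \eqref{eq:time}, their values of $D(a_k)/a_k$ agree up to constant factors. By \eqref{eq:slow}, so do their rates $a_k$ and their values of $D(a_k)$. Hence their $h_k$ and $\Omega_k$ are comparable to common values $\bar h$ and $\bar\Omega$, with $\bar h\bar\Omega\le C$. Their times $t_k$ are separated by at least $c\bar h$. These terms therefore sum to at most
\[
C\sum_{q\ge0}\bar h\bar\Omega\,(1+cq\bar h\bar\Omega)^{-14}\le C .
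\]
This proves \eqref{eq:sum}. Integrating against $|g(\tau)|$ gives the second part of \eqref{eq:goal} and completes the proof of Lemma \ref{lem:euler}. \qed

\end{document}
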